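# Quantitative stability of mixed-integer two-stage stochastic programs with random recourse matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixed-integer two-stage stochastic programs whose second-stage data, including the recourse matrix, are affine in an $s$-dimensional random vector with finite second moments. The first-stage set is compact, and the second stage is assumed to have solutions of at most linear growth. If the matrix of the continuous variables is deterministic, an estimate of Römisch–Vigerske type holds for optimal values and solution sets without rationality assumptions. For bounded supports, their Hölder exponent $1/(s+1)$ with respect to the polyhedral discrepancy improves to $\min\{1,2/n\}$, with a logarithmic factor if $n=2$. Here $n=\min\{2\kappa,s-1\}$, and $\kappa$ counts the random factors in the costs and columns of the continuous variables. If these columns are random too, stability can fail, but for a bounded density and bounded supports it holds with exponent $2/(n+2)$. Both exponents are best possible for optimal values.

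**Key words** Stochastic programming – two-stage – mixed-integer – random recourse – stability – probability metric – discrepancy

## 1 Introduction

In many planning problems, discrete decisions are taken after uncertain data have been observed. Besides demands and prices, these data may include yields, efficiencies or processing times, which are entries of the recourse matrix. Their distribution has to be estimated and usually discretized, so one needs to know how the optimal value and the solutions react when it changes.

The programs considered here are

$$\min\Big\{\int_\Xi f_0(x,\xi)P(d\xi):x\in X\Big\},\qquad f_0(x,\xi)=\langle c,x\rangle+\Phi(x,\xi),\tag{1}$$

where $X\subset\mathbb R^m$ is nonempty and compact, $P$ is a Borel probability measure on a polyhedron $\Xi\subseteq\mathbb R^s$, and $\Phi(x,\xi)$ is the infimum of a mixed-integer linear program. Let $v(P)$ be the optimal value and $S(P)$ the solution set of (1). The method of probability metrics [11,12] reduces their stability to bounds on

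$$\Delta(P,Q):=\sup_{x\in X}\Big|\int_\Xi\Phi(x,\xi)(P-Q)(d\xi)\Big|.\tag{2}$$

For deterministic costs and a fixed recourse matrix, Hölder estimates go back to Schultz [15]; see also [11,12]. The closest earlier result is Theorem 1 of Römisch and Vigerske [13]. It admits random costs, requires a fixed rational recourse matrix, and gives

$$|v(P)-v(Q)|\le L\,\phi_P(\zeta_{2,\mathrm{ph}_k}(P,Q))\tag{3}$$

together with an estimate for solution sets. The function $\phi_P$ reflects the tails of $P$, and $\zeta_{2,\mathrm{ph}_k}$ compares integrals of locally Lipschitz functions over polyhedra. The polyhedral discrepancy $\alpha_{\mathrm{ph}_k}$ is a smaller distance that compares only probabilities of polyhedra. Distances of this kind are used in scenario reduction [7]. For bounded $\Xi$, Corollary 1 and Remark 1 of [13] give the Hölder exponent $1/(s+1)$ with respect to $\alpha_{\mathrm{ph}_k}$. The general discrepancy bounds for Lipschitz integrands have the similar exponent $1/s$ [8,10].

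For random recourse matrices, quantitative results are available for linear programs [14] and qualitative ones for mixed-integer programs [3]. Further qualitative results are given in [4], and bounds in terms of problem-dependent transport costs in [9]. We are not aware of a mixed-integer estimate like (3) with a continuously distributed recourse matrix.

This paper strengthens (3) in two ways (Theorem 1). The recourse matrix may be real and random, subject to a growth condition that is automatic in the setting of [13]. Random columns of continuous variables also require a bounded density. Secondly, the Lipschitz test functions are removed from the metric, with Hölder exponents that are optimal for bounded $\Xi$ (Corollary 1 and Theorem 2). Already for the model of [13], the new discrepancy exponent is at least twice the old one. It does not tend to zero with $s$ if the prices of the continuous variables depend on a fixed number of factors.

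The main difficulty is that $\Phi(x,\cdot)$ has kinks, and possibly jumps, along curved hypersurfaces. Section 2 describes them (Proposition 1). Section 3 estimates the cost of resolving them by polyhedra (Proposition 2) and derives the stability results. The longer proofs are in the appendices.

## 2 Infima of mixed-integer linear programs with variable matrices

For $(x,\xi)\in X\times\Xi$ let

$$\Phi(x,\xi):=\inf\big\{\langle q(\xi),y\rangle+\langle\bar q(\xi),\bar y\rangle:\ W(\xi)y+\bar W(\xi)\bar y\le h(\xi)-T(\xi)x,\ y\in\mathbb Z^{\hat m},\ \bar y\in\mathbb R^{\bar m}\big\}.\tag{4}$$

There are $r\ge1$ constraints, $\hat m\ge1$, and $q,\bar q,W,\bar W,h,T$ are affine in $\xi$ with real coefficients. We write $\xi=(w,\eta)\in\mathbb R^\kappa\times\mathbb R^{s-\kappa}$, where $\bar q$ and $\bar W$ depend only on $w$. The other data may depend on all of $\xi$. After a linear change of coordinates, $\kappa$ can be taken to be the rank of the linear part of $(\bar q,\bar W)$. Put

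$$n:=\min\{2\kappa,\,s-1\}.$$

Our standing assumption is the following growth condition.

**(G)** There is $C_0>0$ such that, for all $(x,\xi)\in X\times\Xi$, problem (4) has a solution of norm at most $C_0\max\{1,\|\xi\|\}$.

It holds if (4) is always feasible and its variables are uniformly bounded. It also holds if the variables are nonnegative, all cost coefficients stay in a compact subset of $(0,\infty)$, and there are feasible points of linear growth. The conditions (B1)–(B3) of [13] amount to:

**(R)** $W$ and $\bar W$ are deterministic and rational. For all $(x,\xi)\in X\times\Xi$, problem (4) is feasible and its linear relaxation is dual feasible.

To compare the two conditions we recall the proximity theorem of [1, Theorem 1.2] and [5, Theorem 1], in the form of [13, Lemma 4].

**Lemma 1** *For each rational matrix $A$ there is a constant $C_A$ with the following property. If $\min\{\langle u,z\rangle:Az\le t,\ z\in\mathbb Z^{\hat m}\times\mathbb R^{\bar m}\}$ is feasible and $z^*$ solves its linear relaxation, then it has a solution within distance $C_A$ of $z^*$.*

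The solution set of a solvable linear program with constraints $Az\le t$ contains a minimal face $\{z:A_Jz=t_J\}$, where $J$ is a set of rows. Hence it contains the point

$$A_J^+t_J,\tag{5}$$

where $A_J^+$ is the Moore–Penrose inverse and (5) means $0$ if $J=\emptyset$. Together with Lemma 1, this shows that (R) implies (G).

Below, a *simplex* is a relatively open simplex of any dimension in $\mathbb R^s$. It is an intersection of at most $2s+1$ open or closed half-spaces. A *box* is a product of bounded intervals $[a_i,b_i)$. Signs take the values $-1,0,1$. The letter $C$ denotes varying constants that may depend on the model, but not on $x$, on $Q$, or on the radius $R$ used below. The next lemma is standard.

**Lemma 2** *Given $N\ge1$ affine functions, every box is a disjoint union of at most $CN^s$ simplices on each of which all these functions have constant sign. Here $C$ depends only on $s$.*

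*Proof* The zero sets of the nonconstant functions and the $2s$ facet hyperplanes cut the closed box into a polytopal complex. The simplices of its barycentric subdivision correspond to chains of faces. A maximal chain $F_0\subset\dots\subset F_s$ is determined by an ordered $s$-tuple of hyperplanes that cuts out the affine hulls, and by the side of $F_i$ on which $F_{i+1}$ lies for each $i$. So there are at most $(2N+4s)^s$ maximal chains, each with at most $2^{s+1}$ subchains. Keep the simplices contained in the box. $\square$

Let $\Pi_D$ be the space of polynomials in $\xi$ of degree at most $D$ that are affine in $\eta$ for fixed $w$. A subset of a box is *described by* $p_1,\dots,p_N$ if, within the box, membership depends only on the signs of these polynomials. Put $K_R:=[-2R,2R)^s$.

**Proposition 1** *Assume (G), and let $x\in X$ and $R\ge1$.*

*(i) Let $\bar W$ be deterministic. Then $\Xi\cap K_R$ is covered by $\nu$ disjoint simplices $B\subseteq K_R$ such that, on each $B\cap\Xi$, the function $\Phi(x,\cdot)$ is the minimum of at most $N$ polynomials in $\Pi_2$ with coefficients bounded by $CR$. One can take $N\le CR^{\hat m}$ and $\nu\le CR^{\hat ms}$. Under (R) one can take $N\le C$ and $\nu\le CR^r$.*

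*(ii) For general $\bar W$ and each $\tau\in\mathbb R$, we have $\{\xi\in\Xi\cap K_R:\Phi(x,\xi)\le\tau\}=\Xi\cap E_\tau$, where $E_\tau\subseteq K_R$ is described by at most $CR^{\hat m}$ polynomials in $\Pi_{r+1}$.*

*Proof* By (G), for $\xi\in\Xi\cap K_R$ we may restrict $y$ to $Y:=\{y\in\mathbb Z^{\hat m}:\|y\|\le CR\}$. For $y\in Y$, the function

$$t^y(\xi):=h(\xi)-T(\xi)x-W(\xi)y$$

is affine with coefficients bounded by $CR$.

(i) Consider the candidates $(y,\bar W_J^+t^y(\xi)_J)$ with $y\in Y$ and $J\subseteq\{1,\dots,r\}$. By (5), $\Phi(x,\xi)$ is the least cost of a feasible candidate. The cost of each candidate lies in $\Pi_2$ and has coefficients bounded by $CR$. Its feasibility is expressed by $r$ affine inequalities in $\xi$. Apply Lemma 2 to all these inequalities and discard the simplices that miss $\Xi$.

Under (R), first split $K_R$ into at most $CR^r$ parts according to the half-open unit lattice cube that contains $h(\xi)-T(\xi)x$. By Lemma 1 and (5), applied to $A=(W,\bar W)$, at most $C$ vectors $y$ of norm at most $CR$ are needed on each part. Apply Lemma 2 to their feasibility conditions and to the $2r$ inequalities defining the part, and keep the simplices inside that part that meet $\Xi$.

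(ii) The inequality $\Phi(x,\xi)\le\tau$ holds exactly if, for some $y\in Y$, the system

$$\bar W(w)\bar y\le t^y(\xi),\qquad\langle\bar q(w),\bar y\rangle\le\tau-\langle q(\xi),y\rangle$$

is solvable. Let $E_\tau$ be the set of all $\xi\in K_R$ with this property, and write the system as $G(w)\bar y\le e(\xi)$. By Farkas' lemma it is unsolvable exactly if $\langle\lambda,e\rangle<0$ for a generator $\lambda$ of an extreme ray of $\{\lambda\ge0:G^\top\lambda=0\}$.

If $J$ is the support of such a generator, then $G_J$ has rank $|J|-1$. Up to a common factor, the entries of $\lambda_J$ are the signed maximal minors of $|J|-1$ independent columns of $G_J$. By Laplace expansion, $\langle\lambda,e\rangle$ is the same factor times a minor of $(G,e)$. Hence the signs of the minors of $(G,e)$ determine solvability. These minors lie in $\Pi_{r+1}$, because $\eta$ occurs only in the last column. $\square$

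## 3 Quantitative stability of mixed-integer two-stage programs with random recourse

Let $\mathcal P_2(\Xi)$ be the set of Borel probability measures on $\Xi$ with finite second moment, regarded as measures on $\mathbb R^s$. As in [13], $\mathcal F_2(\Xi)$ consists of the functions on $\Xi$ with

$$|f(\xi)|\le\max\{1,\|\xi\|^2\},\qquad|f(\xi)-f(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}\|\xi-\xi'\|.$$

Let $\mathcal B_k$ be the family of intersections of at most $k$ open or closed half-spaces, including $\mathbb R^s$. Define

$$\zeta_{2,\mathrm{ph}_k}(P,Q):=\sup_{f\in\mathcal F_2(\Xi),\,B\in\mathcal B_k}\Big|\int_{B}f\,d(P-Q)\Big|,\qquad\alpha_{\mathrm{ph}_k}(P,Q):=\sup_{B\in\mathcal B_k}|P(B)-Q(B)|.$$

By dominated convergence, closed half-spaces give the same suprema. These are therefore the metrics of [13], except that the constraints defining $\Xi$ are not counted in $k$. Unless stated otherwise, we fix $k=2s+3$ and write $\zeta$ and $\alpha$ for the two distances. We also put

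$$\sigma:=\Big|\int\|\xi\|^2(P-Q)(d\xi)\Big|.$$

Note that $\alpha\le\min\{1,\zeta\}$ and $\sigma\le2\zeta$. For $0<t\le1$ set

$$\theta_n(t):=\begin{cases}t,&n\le1,\\ t\log(e/t),&n=2,\\ t^{2/n},&n\ge3,\end{cases}$$

and let $\theta_n(0):=0$. The following estimates are proved in Appendix A.

**Proposition 2** *Let $K=[-1,1)^s$, let $P,Q$ be probability measures on $\mathbb R^s$, and let $M,N\ge1$. The constants below depend only on $s$ and $D$.*

*(i) If $B\subseteq K$ is a simplex and $f$ is the minimum of $N$ polynomials in $\Pi_2$ with coefficients in $[-1,1]$, then*

$$\Big|\int_Bf\,d(P-Q)\Big|\le CN^{2s+2}\theta_n(\alpha).$$

*(ii) If, in addition, $n\ge3$ and $P$ has a Lebesgue density bounded by $M$, the right-hand side can be replaced by $CMN^{2s+2}\alpha^{4/(n+2)}$.*

*(iii) Let $E\subseteq K$ be described by $N$ polynomials in $\Pi_D$. For $0<\varepsilon\le1$, the $\varepsilon$-neighborhood of $\partial E$ has volume at most $CN\varepsilon$. If $P$ has a Lebesgue density bounded by $M$, then*

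$$|P(E)-Q(E)|\le CMN^{s+1}\alpha^{2/(n+2)}.$$

The tails of $P$ enter the main result through

$$\phi_{P,a}(t):=\inf_{R\ge1}\Big\{R^at+\int_{\{\|\xi\|_\infty>R\}}\|\xi\|_\infty^2P(d\xi)\Big\}.\tag{6}$$

The function $\phi_P$ in (3) is $\phi_{P,r+1}$. For solution sets we use the conditioning function of [12,13],

$$\Psi_P(t):=t+\sup\{\tau\ge0:\psi_P(\tau)\le2t\},$$

where $\psi_P(\tau):=\inf\{\int f_0(x,\cdot)\,dP-v(P):x\in X,\ d(x,S(P))\ge\tau\}$. Let $\mathbb B$ be the closed unit ball. Finally, put $b:=r$ if (R) holds and $b:=\hat m(3s+2)$ otherwise.

**Theorem 1** *Let $X$ be nonempty and compact, let (G) hold, and let $P\in\mathcal P_2(\Xi)$. There is $L>0$ such that, for all $Q\in\mathcal P_2(\Xi)$,*

$$|v(P)-v(Q)|\le L\mathcal E,\qquad\emptyset\ne S(Q)\subseteq S(P)+\Psi_P(L\mathcal E)\mathbb B\tag{7}$$

*holds with each of the following choices of $\mathcal E$.*

*(i) If $\bar W$ is deterministic: $\mathcal E=\phi_{P,b+1}(\zeta)$.*

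*(ii) If $\bar W$ is deterministic: $\mathcal E=\phi_{P,b+3}(\theta_n(\alpha))+\sigma$.*

*(iii) If $\bar W$ is deterministic, $n\ge3$, and $P$ has a bounded Lebesgue density: $\mathcal E=\phi_{P,b+s+3}(\alpha^{4/(n+2)})+\sigma$.*

*(iv) If $P$ has a bounded Lebesgue density, with $\bar W$ allowed to be random:*

$$\mathcal E=\phi_{P,a}\big(\min\{\zeta^{1/2},\alpha^{2/(n+2)}\}\big)+\sigma,\qquad a=\hat m(s+1)+s+2.$$

*If $P$ has a finite moment of order $p>2$, then $\phi_{P,a}(t)\le Ct^{(p-2)/(p-2+a)}$ for every $a>0$ and $t\in[0,1]$.*

Under (R), part (i) is Theorem 1 of [13] with an explicit $k$. In all four parts $W$ may be random, and $Q$ may be discrete.

*Proof* By (G), $|\Phi(x,\xi)|\le C\max\{1,\|\xi\|^2\}$. Along a convergent sequence in $X\times\Xi$, the solutions provided by (G) are bounded, and their cluster points are feasible for the limit problem. Hence $\Phi$ is lower semicontinuous. By Fatou's lemma so is the objective of (1) for every measure in $\mathcal P_2(\Xi)$. Thus $S(P)$ and $S(Q)$ are nonempty and compact.

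Clearly $|v(P)-v(Q)|\le\Delta(P,Q)$. For $x\in S(Q)$ we have

$$\psi_P(d(x,S(P)))\le\int f_0(x,\cdot)\,dP-v(P)\le2\Delta(P,Q).$$

It therefore suffices to prove $\Delta(P,Q)\le L\mathcal E$. Fix $x\in X$ and $R\ge1$, and put $\mu:=P-Q$.

We begin with the complement of $K_R$. There, $|\Phi(x,\cdot)|$ is bounded by a constant multiple of

$$u_R(\xi):=\sum_{i=1}^s(\xi_i^2-R^2)_+=\|\xi\|^2-\sum_{i=1}^s\min\{\xi_i^2,R^2\}.$$

Since $\int\min\{\xi_i^2,R^2\}\,d\mu=-\int_0^{R^2}\mu(\{\xi_i^2\le\tau\})\,d\tau$, we have $|\int u_R\,d\mu|\le\sigma+sR^2\alpha$. Consequently,

$$\int_{\Xi\setminus K_R}|\Phi(x,\cdot)|\,d(P+Q)\le C\Big(\int_{\{\|\xi\|_\infty>R\}}\|\xi\|_\infty^2\,dP+\sigma+R^2\alpha\Big).\tag{8}$$

It remains to estimate $I_R:=|\int_{K_R}\Phi(x,\cdot)\,d\mu|$. Suppose first that $\bar W$ is deterministic, and use Proposition 1(i). In both of its cases, $\nu N^{2s+2}\le CR^b$. Each minimum occurring there belongs to $\mathcal F_2(\Xi)$ after division by $CR$. Hence

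$$I_R\le CR^{b+1}\zeta.\tag{9}$$

The substitution $\xi=2R\xi'$ turns $K_R$ into $K$ and leaves $\alpha$ unchanged. It multiplies densities by $(2R)^s$ and produces polynomials with coefficients bounded by $CR^3$. Parts (i) and (ii) of Proposition 2 therefore give

$$I_R\le CR^{b+3}\theta_n(\alpha)\qquad\text{and}\qquad I_R\le CR^{b+s+3}\alpha^{4/(n+2)}\tag{10}$$

in cases (ii) and (iii), respectively.

In case (iv), choose $H=CR^2$ with $|\Phi(x,\cdot)|\le H$ on $\Xi\cap K_R$. With the sets of Proposition 1(ii),

$$\int_{K_R}\Phi(x,\cdot)\,d\mu=H\mu(K_R)-\int_{-H}^H\mu(E_\tau)\,d\tau.$$

After the same substitution, Proposition 2(iii) yields $|\mu(E_\tau)|\le CR^{\hat m(s+1)+s}\alpha^{2/(n+2)}$.

For a bound in terms of $\zeta$, let $0<\varepsilon\le1$. The indicator of $E_\tau$ lies between the functions

$$\min\{1,d(\cdot,\mathbb R^s\setminus E_\tau)/\varepsilon\}\qquad\text{and}\qquad(1-d(\cdot,E_\tau)/\varepsilon)_+.$$

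Both belong to $\varepsilon^{-1}\mathcal F_2(\Xi)$, and they agree outside the $\varepsilon$-neighborhood of $\partial E_\tau$. By Proposition 2(iii),

$$|\mu(E_\tau)|\le\zeta/\varepsilon+CR^{\hat m+s-1}\varepsilon.$$

For $0<\zeta\le1$ take $\varepsilon=\zeta^{1/2}$. The resulting bound $CR^{\hat m+s-1}\zeta^{1/2}$ is trivial for other values of $\zeta$. Thus

$$I_R\le CR^{\hat m(s+1)+s+2}\min\{\zeta^{1/2},\alpha^{2/(n+2)}\}.\tag{11}$$

Each right-hand side in (9)–(11) absorbs the term $R^2\alpha$ in (8), and that of (9) also absorbs $\sigma$. Adding (8) and minimizing over $R$ proves (i)–(iv). For the last assertion, bound the integral in (6) by $CR^{2-p}$ and take $R=t^{-1/(p-2+a)}$, letting $R\to\infty$ if $t=0$. $\square$

**Corollary 1** *Under the assumptions of Theorem 1, let $\Xi$ be bounded. Then (7) holds with $\mathcal E=\zeta^\gamma$ and with $\mathcal E=\alpha^\gamma$ for the following exponents $\gamma$, where $2/0:=\infty$. If $n=2$, the bounds in terms of $\alpha$ in the first two rows carry the additional factor $\log(e/\alpha)$.*

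| $\bar W$ | $P$ | exponent for $\zeta$ | exponent for $\alpha$ |
|---|---|---|---|
| deterministic | arbitrary | $1$ | $\min\{1,2/n\}$ |
| deterministic | bounded density | $1$ | $\min\{1,4/(n+2)\}$ |
| random | bounded density | $\max\{1/2,\,2/(n+2)\}$ | $2/(n+2)$ |

*Proof* Fix $R$ with $\Xi\subseteq K_R$, and use (9)–(11) and $\alpha\le\zeta$. $\square$

In particular, let $\Xi$ be bounded and let $\bar q$ and $\bar W$ be deterministic, as is the case for pure integer recourse. Under (G), the optimal value is then Lipschitz continuous with respect to the discrepancy alone, however many entries of $q,W,h,T$ are random.

The next result is proved in Appendix B.

**Theorem 2** *Let $s\ge2$ and $1\le\kappa\le s$, and define $\zeta$ and $\alpha$ with any fixed $k\ge1$. For each entry $\gamma$ of the table there are a model with bounded $\Xi$ satisfying (G) and a measure $P$, both as specified in that row, with the following property. There are measures $Q_j\in\mathcal P_2(\Xi)$ whose distances $d_j$ from $P$ in the metric of that column tend to zero and satisfy*

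$$|v(P)-v(Q_j)|/d_j^{\gamma'}\to\infty\qquad\text{for every }\gamma'>\gamma.$$

*For the first two rows, the model satisfies (R).*

Two examples, both with $X=\{0\}$, explain the assumptions of Theorem 1.

*Example 1* For random $W$, condition (G) cannot be replaced by solvability and dual feasibility. For $\xi\in[0,1]$, the value

$$\min\{y_0:|y_2-\xi y_1|\le y_0,\ y_1\ge1,\ y\in\mathbb Z^3\}$$

is $0$ if $\xi$ is rational and $1$ otherwise. Let $P$ be uniform on $[0,1]$ and $Q_j$ uniform on $\{1/j,2/j,\dots,1\}$. Then $\zeta\le C/j$, whereas $v(P)=1$ and $v(Q_j)=0$.

*Example 2* For random $\bar W$, the density assumption cannot be omitted. On $\Xi=[0,1]\times[-1,2]$, the value

$$\min\{y:\bar y=\xi_1,\ \xi_1\bar y-2y\le\xi_2,\ y\in\{0,1\}\}$$

is the indicator of $\{\xi_2<\xi_1^2\}$, and (G) holds. Let $z$ be uniform on $[0,1]$, and let $P$ and $Q_\varepsilon$ be the laws of $(z,z^2)$ and $(z,z^2-\varepsilon)$, where $0<\varepsilon\le1$. If a half-plane contains exactly one of these points, its boundary is the graph of an affine function $\ell$ with $0\le z^2-\ell(z)\le\varepsilon$. For a given half-plane, this event has probability at most $2\sqrt\varepsilon$. Thus $\zeta\le C\sqrt\varepsilon$, whereas $v(P)=0$ and $v(Q_\varepsilon)=1$.

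*Remark 1* Theorem 2 concerns Hölder exponents of optimal values for bounded $\Xi$. We do not claim that the logarithm for $n=2$ is necessary, or that the powers of $R$ in the tail functions are optimal. If $P$ has a finite exponential moment, these powers affect only logarithmic factors: the choice $R=C\log(e/t)$ in (6) gives $\phi_{P,a}(t)\le Ct\log^a(e/t)$ for $0<t\le1$.

## A Proof of Proposition 2

The proof uses dyadic telescoping and local linearization of curved boundaries, both familiar from metric entropy estimates (cf. [6]). We need two facts from quantitative semialgebraic geometry [16, Chapters 4 and 5]. Let $Z\subseteq\mathbb R^s$ be semialgebraic and $0<\rho\le1$. The constants depend only on $s$ and on the number and degrees of the polynomials defining $Z$.

**(S1)** The intersection of $Z$ with a closed cube of side $\rho$ has at most $C$ connected components. Any two points of a component are joined within it by a piecewise smooth curve of length at most $C\rho$.

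**(S2)** If $\dim Z\le j$, then $Z$ meets at most $C\rho^{-j}$ closed cubes of a grid of mesh $\rho$ in $[-1,1]^s$.

For $l=0,1,\dots$ put $\rho=2^{-l}$. We partition $K$ into *boxes of level $l$* in one of two ways.

- **Case A** ($n=2\kappa$). Divide only the $w$-coordinates into intervals of length $\rho$, and put $\delta_l:=\rho$.
- **Case B** ($n=s-1<2\kappa$). Divide all coordinates into intervals of length $\rho$, and put $\delta_l:=\rho^2$.

On a box of level $l$, every $g\in\Pi_2$ with coefficients in $[-1,1]$ differs from an affine function by at most $C\delta_l$. In Case A one freezes $w$, and in Case B one takes a first-order Taylor polynomial.

Let $p_1,\dots,p_N\in\Pi_D$. In Case A we call every box *active*. In Case B a box is active if its closure contains a zero of some $p_i\not\equiv0$.

**Lemma 3** *(a) At most $CN\delta_l^{-n/2}$ boxes of level $l$ are active. The rest of $K$ is a disjoint union of at most $CN\delta_l^{-n/2}$ boxes on each of which all $p_i$ have constant sign.*

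*(b) Each active box can be divided into cells, according to the signs of at most $CN$ affine functions, so that the following holds. Call a cell bad if some $p_i$ has nonconstant sign on it. Then the bad cells of all active boxes of level $l$ have total volume at most $CN\delta_l$.*

*Proof* (a) Case A is immediate. In Case B the first assertion follows from (S2). For the second, merge consecutive inactive cubes in each of the $(2/\rho)^{s-1}$ columns parallel to the last axis.

(b) *Case A.* If $\kappa=0$, the $p_i$ are affine and can be used themselves. Otherwise we use a derivative test in the spirit of Thom's lemma. To the box $I\times[-1,1)^{s-\kappa}$ attach the affine functions

$$(w,\eta)\mapsto\partial_w^\beta p_i(u,\eta),$$

where $i\le N$, $|\beta|\le D$, and $u$ is a vertex of $I$. Call $I$ *regular at $\eta$* if, for all $i$ and $\beta$, the sign of this function does not depend on $u$.

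If $I$ is regular at $\eta$, every $\partial_w^\beta p_i(\cdot,\eta)$ has constant sign on the closure of $I$. This follows by descending induction on $|\beta|$, because a function whose first partial derivatives have constant signs attains its extrema at vertices. Regularity and the signs at the vertices are constant on each cell. So $I$ is irregular at every point of a bad cell.

Fix $\eta$. An irregular cube has an edge at whose endpoints some $\partial_w^\beta p_i(\cdot,\eta)$ has different signs. For each such polynomial, a grid line contains at most $2D$ of these edges. There are at most $C\rho^{1-\kappa}$ grid lines, so the irregular cubes have total $\kappa$-dimensional volume at most $CN\rho$. Integration over $\eta$ proves the claim.

*Case B.* Let $p\not\equiv0$ be one of the polynomials and $Z$ its zero set. We cover the part of $Z$ in each closed cube by at most $C$ closed slabs, so that the intersections of the slabs with their cubes have total volume at most $C\rho^2$. The bounding hyperplanes of the slabs of all the $p_i$ then have the required property. Indeed, a cell is convex, and it either lies in one of the slabs of its cube or misses them all.

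We may assume that $p$ is square-free. Then $\{p=0,\nabla p=0\}$ has dimension at most $s-2$. By (S2), the cubes meeting it have total volume at most $C\rho^2$. Cover each of them entirely by one slab.

On $Z':=\{p=0,\nabla p\ne0\}$ put $\omega:=\nabla p/\|\nabla p\|$. Let $I$ be one of the remaining closed cubes, $\Gamma$ a component of $Z\cap I$, and $\xi^0\in\Gamma$. The tangent of a curve in $\Gamma$ is orthogonal to $\omega$. Integrating along the curves provided by (S1) gives

$$|\langle\xi-\xi^0,\omega(\xi^0)\rangle|\le C\rho\sum_{i=1}^s|\omega_i(\Gamma)|\qquad(\xi\in\Gamma),$$

where $|\omega_i(\Gamma)|$ is the length of the interval $\omega_i(\Gamma)$. This inequality defines a slab containing $\Gamma$. Its intersection with $I$ has volume at most $C\rho^s\sum_i|\omega_i(\Gamma)|$.

For fixed $i$, the sets $Z_{i,\tau}:=\{\xi\in Z':\omega_i(\xi)=\tau\}$ are pairwise disjoint semialgebraic subsets of the $(s-1)$-dimensional manifold $Z'$. They are defined by boundedly many polynomials of bounded degree. All but countably many have empty relative interior, and hence dimension at most $s-2$. By (S1) and (S2),

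$$\sum_{I,\Gamma}|\omega_i(\Gamma)|\le C\int_{-1}^1\#\{I:I\cap Z_{i,\tau}\ne\emptyset\}\,d\tau\le C\rho^{2-s}.$$

The total volume is therefore at most $C\rho^2$. $\square$

We turn to Proposition 2. Put $\mu=P-Q$. In the estimates involving $\mu$ we may assume $\alpha>0$. Choosing $\delta_l\approx t$ for $t\in(0,1]$ means choosing $l$ with $\delta_l\le t<4\delta_l$.

*Proof of (iii).* The boundary of $E$ lies in the union of $\partial K$ and the zero sets of the nonzero describing polynomials. So (S2) gives the bound on its neighborhood.

Apply Lemma 3 to the describing polynomials, and refine the cells of each active box by Lemma 2. This partitions $K$ into at most $CN^{s+1}\delta_l^{-n/2}$ simplices and boxes $S$. If $S$ is not in a bad cell, it lies in $E$ or misses $E$, and so $|\mu(E\cap S)|\le\alpha$. Otherwise

$$|\mu(E\cap S)|\le\max\{P(S),Q(S)\}\le P(S)+\alpha.$$

Hence $|\mu(E)|\le CN^{s+1}\delta_l^{-n/2}\alpha+CMN\delta_l$. Choose $\delta_l\approx\alpha^{2/(n+2)}$.

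*Proof of (i).* For every simplex $S$ and every polynomial $g$ of degree at most two,

$$\Big|\int_Sg\,d\mu\Big|\le C\alpha\sup_S|g|.\tag{12}$$

To see this, write $g=\sum_{i\le j}c_{ij}\lambda_i\lambda_j$ on $S$ in barycentric coordinates, extended affinely to $\mathbb R^s$. Evaluation at vertices and edge midpoints gives $|c_{ij}|\le6\sup_S|g|$. Moreover,

$$\int_S\lambda_i\lambda_j\,d\mu=\int_0^1\!\!\int_0^1\mu(S\cap\{\lambda_i>t\}\cap\{\lambda_j>t'\})\,dt\,dt',$$

and the sets on the right belong to $\mathcal B_{2s+3}$.

Let $f=\min_{j\le N}g_j$, and define active boxes using the $N^2$ differences $g_i-g_j$. On each active box $I$ of level $l$, choose affine functions $g_j^I$ with $|g_j-g_j^I|\le C\delta_l$. For $\xi\in I$ put $f^{(l)}(\xi):=g_j(\xi)$, where $j$ is the least index minimizing $g_j^I(\xi)$. On an inactive box, $f$ coincides with a single $g_j$, and we put $f^{(l)}:=f$. Then

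$$0\le f^{(l)}-f\le C\delta_l.\tag{13}$$

Subboxes of inactive boxes are inactive. So $f^{(l+1)}-f^{(l)}$ vanishes outside the active boxes of level $l$, of which there are at most $CN^2\delta_l^{-n/2}$. Each of them contains at most $2^s$ boxes of level $l+1$. On each of these, apply Lemma 2 to the differences of the affine approximations at both levels and to the affine functions defining $B$. This gives at most $CN^{2s}$ simplices. Each lies in $B$ or misses $B$, and on each of them $f^{(l+1)}-f^{(l)}$ is a quadratic polynomial bounded by $C\delta_l$. By (12),

$$\Big|\int_B(f^{(l+1)}-f^{(l)})\,d\mu\Big|\le CN^{2s+2}\delta_l^{1-n/2}\alpha.$$

In the same way, $|\int_Bf^{(0)}d\mu|\le CN^{2s}\alpha$. Summing, we obtain

$$\Big|\int_Bf\,d\mu\Big|\le CN^{2s+2}\alpha\sum_{i=0}^l\delta_i^{1-n/2}+\Big|\int_B(f^{(l)}-f)\,d\mu\Big|.\tag{14}$$

By (13), the last term is at most $C\delta_l$. For $n\le1$ the series converges, and we let $l\to\infty$. For $n\ge2$ choose $\delta_l\approx\alpha^{2/n}$. The sum is then at most $C\log(e/\alpha)$ if $n=2$, and at most $C\delta_l^{1-n/2}$ if $n\ge3$. This proves (i).

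*Proof of (ii).* We improve the bound on the last term of (14). On each active box $I$ of level $l$, apply Lemma 2 to the functions from Lemma 3(b), the differences $g_i^I-g_j^I$, and the functions defining $B$. Consider a resulting simplex $S\subseteq B$. If $S$ is not in a bad cell, then $f^{(l)}-f$ is a quadratic polynomial on $S$. By (12) and (13), it contributes at most $C\delta_l\alpha$. If $S$ is in a bad cell, it contributes at most $C\delta_l(P(S)+\alpha)$ by (13). For $n\ge3$, (14) thus becomes

$$\Big|\int_Bf\,d\mu\Big|\le CN^{2s+2}\delta_l^{1-n/2}\alpha+CMN^2\delta_l^2.$$

Choose $\delta_l\approx\alpha^{2/(n+2)}$. $\square$

## B Proof of Theorem 2

In this appendix constants may also depend on $k$. We first bound an oscillatory integral. The proof combines Weyl differencing with the usual divergence-theorem estimate for Fourier transforms of polytopes (cf. [2]).

**Lemma 4** *Let $p(z)=\langle Hz,z\rangle$ with an invertible symmetric $n\times n$ matrix $H$. If $B\subseteq[0,1]^n$ is a polytope given by at most $k'$ inequalities, $\ell$ is affine, and $\lambda\ne0$, then*

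$$\Big|\int_Be^{\mathrm i(\lambda p(z)+\ell(z))}dz\Big|\le C|\lambda|^{-n/2}\log^{n/2}(2+|\lambda|),$$

*where $C$ depends only on $H$ and $k'$.*

*Proof* Let $a_i$ be the normals of the inequalities. Let $\mathcal V$ be the family of the at most $2^{k'}$ subspaces $\bigcap_{i\in J}a_i^\perp$. Consider any polytope $B'\subseteq[0,1]^n$ given by inequalities with the same normals. A $j$-dimensional face $F$ of $B'$ has its direction space $V_j$ in $\mathcal V$. We claim that

$$\Big|\int_Fe^{\mathrm i\langle\omega,z\rangle}dz\Big|\le C\sum_{V_1\subset\dots\subset V_j}\ \prod_{i=1}^j(1+\|\pi_{V_i}\omega\|)^{-1}.\tag{15}$$

Here $\pi_V$ is the orthogonal projection onto $V$, and the sum runs over the chains in $\mathcal V$ that end in $V_j$ and have $\dim V_i=i$. For $j=0$ the right-hand side is read as $C$.

If $\|\pi_{V_j}\omega\|\le1$, then (15) holds because the volume of $F$ is bounded. Otherwise, the divergence theorem in $F$ bounds the left-hand side by $\|\pi_{V_j}\omega\|^{-1}$ times the sum of the corresponding quantities for the facets of $F$. Induction on $j$ proves (15).

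For each complete chain choose an orthonormal basis with $e_i\in V_i$. Its product in (15) is at most $\prod_i(1+|\langle\omega,e_i\rangle|)^{-1}$. The polytopes $B\cap(B-u)$ all have the normals $a_i$, so the same bases serve for all $u$. Expanding the square gives

$$\begin{aligned}\Big|\int_Be^{\mathrm i(\lambda p+\ell)}dz\Big|^2&\le\int_{[-1,1]^n}\Big|\int_{B\cap(B-u)}e^{2\mathrm i\lambda\langle Hu,z\rangle}dz\Big|\,du\\&\le C\sum_{(e_i)}\int_{[-1,1]^n}\prod_{i=1}^n(1+|\langle2\lambda Hu,e_i\rangle|)^{-1}du.\end{aligned}$$

The substitution $\omega=2\lambda Hu$ bounds this by $C|\lambda|^{-n}\log^n(2+|\lambda|)$. $\square$

**The models.** We have $n\ge1$. Put $d:=\lceil n/2\rceil\le\kappa$ and $i':=\min\{2i,n\}$. The quadratic form

$$p(z):=\sum_{i=1}^dz_{2i-1}z_{i'}$$

on $\mathbb R^n$ is nondegenerate. Let $X=\{0\}$ and $\xi=(z,t)\in\Xi:=[0,1]^n\times[-1,d+1]$. If $s>n+1$, add independent coordinates that are uniform on $[0,1]$ under all measures and do not enter the model. By Fubini's theorem they do not affect the estimates below. The coordinates $z_1,z_3,\dots,z_{2d-1}$ are counted among the components of $w$. Consider

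$$\begin{aligned}\Phi_1(z,t)&:=\min\Big\{ty+\sum_{i=1}^dz_{2i-1}\bar y_i:\ \bar y_i\ge z_{i'}-y,\ 0\le\bar y_i\le1,\ y\in\{0,1\}\Big\},\\\Phi_2(z,t)&:=\min\Big\{y:\ \bar y_i=z_{i'},\ \sum_{i=1}^dz_{2i-1}\bar y_i-(d+1)y\le t,\ y\in\{0,1\}\Big\}.\end{aligned}$$

The first model satisfies (R), and $\Phi_1=\min\{p(z),t\}$. The second satisfies (G), and $\Phi_2$ is the indicator of $\{t<p(z)\}$.

**The perturbations.** Let $\varphi$ be the $n$-th derivative of a smooth function that has compact support in $(-1,1)$ and equals $e^u$ near $u=0$. Then $\varphi(0)=\varphi'(0)=1$. Moreover, $\varphi'(u)=\int\chi(\lambda)e^{\mathrm i\lambda u}d\lambda$ for a Schwartz function $\chi$ with $|\chi(\lambda)|\le C|\lambda|^n$.

For $0<\varepsilon\le1$ let $\mu_\varepsilon$ be the signed measure on $\Xi$ with density $\varphi''((t-p(z))/\varepsilon)$. Integration in $t$ gives

$$\mu_\varepsilon(\Xi)=0,\qquad\int\Phi_1\,d\mu_\varepsilon=-\varepsilon^2,\qquad\int\Phi_2\,d\mu_\varepsilon=\varepsilon.\tag{16}$$

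Let $B\in\mathcal B_k$. Integrating in $t$ between the lower and upper facets of $B\cap\Xi$ expresses $\mu_\varepsilon(B)$ as a signed sum of at most $C$ terms

$$\varepsilon\int_{B'}\varphi'\big((\ell(z)-p(z))/\varepsilon\big)\,dz.\tag{17}$$

Here $B'\subseteq[0,1]^n$ is a polytope given by at most $C$ inequalities, and $\ell$ is affine with $(z,\ell(z))\in\Xi$ for $z\in B'$. Insert the Fourier representation of $\varphi'$ and apply Lemma 4. This yields

$$\sup_{B\in\mathcal B_k}|\mu_\varepsilon(B)|\le C\varepsilon\int|\chi(\lambda)|\Big(\frac{\varepsilon}{|\lambda|}\Big)^{n/2}\log^{n/2}\Big(2+\frac{|\lambda|}\varepsilon\Big)d\lambda\le C\varepsilon^{1+n/2}\log^{n/2}\frac2\varepsilon.\tag{18}$$

For $n\in\{1,2\}$ the same bound holds with test functions:

$$\sup_{f\in\mathcal F_2(\Xi),\,B\in\mathcal B_k}\Big|\int_Bf\,d\mu_\varepsilon\Big|\le C\varepsilon^{1+n/2}\log^{n/2}\frac2\varepsilon.\tag{19}$$

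Indeed, integration by parts in $t$ produces a remainder of order $\varepsilon^2$ and the terms (17) with the additional weight $f(z,\ell(z))$. On every segment in $B'$, the supremum norm and the total variation of this weight are at most $C$, since the lifted segment lies in $\Xi$. By a further integration by parts, it suffices to bound the unweighted integrals over intervals in the last coordinate of $z$.

For $n=1$ these are at most $C\varepsilon^{1/2}\log^{1/2}(2/\varepsilon)$, as in (18). For $n=2$, the function $\ell(z)-z_1z_2$ is affine in $z_2$ with slope $\beta-z_1$ for some $\beta\in\mathbb R$. So the integrals are at most $C\min\{1,\varepsilon/|\beta-z_1|\}$, and integration over $z_1$ gives $C\varepsilon\log(2/\varepsilon)$. This proves (19).

**Conclusion.** Let $P$ be uniform on $\Xi$. For a small constant $c_0>0$, the measures $Q_j:=P+c_0\mu_{2^{-j}}$ are probability measures. By (16) and (18), they exclude all discrepancy exponents above $4/(n+2)$ for $\Phi_1$, and above $2/(n+2)$ for $\Phi_2$.

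By (19), they also exclude all exponents above $2/(n+2)$ for $\Phi_2$ and the metric $\zeta$ when $n\le2$. For $n>2$, the construction with $2$ in place of $n$ excludes all exponents above $1/2$ for $\zeta$.

For the entries equal to $1$, use $\Phi_1$ and $Q_j:=P+c_0j^{-1}\mu_1$. Both distances and the change of the optimal value are then proportional to $1/j$.

It remains to treat the exponent $2/n$ in the first row. Let $P_j$ be uniform on $\{(z,t)\in\Xi:|t-p(z)|<2^{-j}\}$, where its density is $2^{j-1}$. Put

$$P:=\frac6{\pi^2}\sum_{j\ge1}j^{-2}P_j,\qquad Q_j:=P+c_0j^{-2}2^j\mu_{2^{-j}}.$$

For small $c_0$, every $Q_j$ is a probability measure. For the model $\Phi_1$, (16) and (18) give

$$|v(P)-v(Q_j)|=c_0j^{-2}2^{-j},\qquad\alpha_{\mathrm{ph}_k}(P,Q_j)\le Cj^{n/2}2^{-jn/2}.$$

This excludes every exponent above $2/n$. $\square$
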